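\documentclass[twoside,12pt]{article}

\usepackage{times,amsmath,amssymb,amsthm,cite}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}

\title{\Large\bf Extremals of Analytic Delta-nabla Composition Functionals
that Do Not Depend on the Time Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask when one function is an extremal of a delta-nabla composition
functional on all time scales at once. Throughout, the data are real analytic,
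the state is scalar, and extremals are regular in the sense of Legendre.
Suppose that, up to functions of $t$, the integrands depend only on the
derivatives of $x$ and $tx$, and that their linear combinations solve the
homogeneous Monge--Amp\`ere equation. Then every extremal is independent of the
time scale, and its graph is part of a line or a hyperbola. For all other
integrands, independence fails for almost every linear perturbation of the
outer function and almost all boundary values. For a quotient of two integrals
we obtain a complete classification outside a null set of boundary values,
with no perturbation. Examples show that the exceptional sets cannot be removed.
\end{abstract}

\noindent{\bf AMS Subject Classifications:} 26E70, 49K05, 39B22.

\noindent{\bf Keywords:} calculus of variations, time scales,
composition functionals, developable surfaces.

% ------------------------------------------------

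\section{Introduction}

We are concerned with the way in which the extremals of the functional
\begin{multline}
\label{eq:L}
\mathcal L^{\T}(x)=H\left(\int_a^b f_1(t,x^\sigma,x^\Delta)\Delta t,\ldots,
\int_a^b f_k(t,x^\sigma,x^\Delta)\Delta t,\right.\\
\left.\int_a^b f_{k+1}(t,x^\rho,x^\nabla)\nabla t,\ldots,
\int_a^b f_{k+n}(t,x^\rho,x^\nabla)\nabla t\right)
\end{multline}
change with the time scale $\T$, when $H$, the integrands and the boundary
values are kept fixed. This functional was introduced by Dryl and Torres
\cite{DT}, and it contains those of \cite{Bohner,MTdn,MTcomp}. Two quotient
problems are contrasted in \cite[Examples~4.1 and~4.2]{DT}. The first is
non-autonomous, and its extremal changes with $\T$. The second is autonomous,
and has the extremal $x(t)=2t$ on every time scale. Which functionals behave
like the second one, and which curves can be their extremals?

The earlier results known to us are particular instances of this behaviour.
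A delta version of the second problem is \cite[Example~3.9]{MTcomp}. Bohner,
Ferreira and Torres \cite[Theorem~14]{BFT} use Jensen's inequality to obtain
minimizers that are the same on all time scales, for integrands that may contain
the graininess. If dependence on the step is allowed, every regular Lagrangian
has, for short steps, an exact discrete Lagrangian \cite{MW}. In \eqref{eq:L}
the integrands do not contain the graininess, and this is what restricts them.
For later work on \eqref{eq:L}, which treats optimality conditions on a given
time scale, see \cite{DTecon,DTsurvey}. We know of no previous classification.

We work with real analytic data, a scalar state and regular extremals. The
answer turns out to depend on the geometry of the integrands as functions of
$x^\Delta$ and $(tx)^\Delta$, or of $x^\nabla$ and $(tx)^\nabla$. Autonomy is
neither necessary nor sufficient.

Section~\ref{sec:prelim} recalls three known facts. In Section~\ref{sec:main}
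we first give a necessary and sufficient condition for a single extremal to be
independent of the time scale (Theorem~\ref{thm:crit}). We then prove a
dichotomy, valid for all $k$ and $n$: either the integrands have developable
graphs with common rulings and all regular extremals are independent of $\T$,
or almost none is, after almost any linear perturbation of $H$
(Theorem~\ref{thm:dich}). Quotients are classified, outside a null set of
boundary values, in Theorem~\ref{thm:quot}, where one further class appears.
For globally defined integrands this class disappears, and the answer is an
explicit formula (Corollary~\ref{cor:global}). Finally, special outer functions
realize every analytic family of polynomials of bounded degree without critical
points that is parametrized by a convex open set of boundary values
(Theorem~\ref{thm:flex}). Section~\ref{sec:ex} contains examples. We do not
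classify the integrands for every individual $H$; in particular, sums and
products have additional solutions (Example~\ref{ex:prod}).

% ------------------------------------------------

\section{Preliminaries}
\label{sec:prelim}

The notation of the time scale calculus is that of \cite{BP}. In this paper
$[a,b]$ is a fixed real interval, and a \emph{time scale} is a closed set
$\T\subset[a,b]$ containing $a$ and $b$. Its \emph{gaps} are the components
$(s,t)$ of $[a,b]\setminus\T$. ``Analytic'' means real analytic, and a
\emph{null set} is a set of Lebesgue measure zero.

\begin{lemma}[\cite{CV}]
\label{lem:int}
If $g$ is rd-continuous on $\T$, then
$$
\int_a^b g(\tau)\Delta\tau=\int_{\T}g(\tau)\,d\tau
+\sum_{\text{gaps }(s,t)}(t-s)g(s).
$$
\end{lemma}

By reflection, the same formula holds for the nabla integral of an
ld-continuous function, with $g(t)$ in place of $g(s)$.

The next lemma is the classical description of developable graphs and the
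cylinder theorem. In the analytic case the proof is short, and we include it.
We write $D\Lambda$ and $D^2\Lambda$ for the gradient and the Hessian of a
function of two variables.

\begin{lemma}[cf.\ \cite{HN}]
\label{lem:dev}
Let $\Lambda$ be analytic on an open convex set $U\subset\R^2$, and let
$M=D^2\Lambda$ satisfy $\det M\equiv0$. On the set where $M\ne0$, the integral
curves of $\ker M$ are straight. If $U=\R^2$, then $M\nu\equiv0$ for some
constant vector $\nu\neq0$.
\end{lemma}

\begin{proof}
Let $\nu$ be a local unit field spanning $\ker M$. Differentiating $M\nu=0$ in
a direction $u$ gives $D^3\Lambda(u,\nu,\cdot)+M(\partial_u\nu,\cdot)=0$.
Evaluation at $\nu$ shows that $D^3\Lambda(\cdot,\nu,\nu)=0$. Taking $u=\nu$ we
get $M\partial_\nu\nu=0$, so $\partial_\nu\nu=0$ and the integral curves are
straight. If $U=\R^2$, then $D\Lambda$ is constant on each of them, hence on
the whole line containing it. Neighbouring curves carry different values of
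$D\Lambda$, so their lines do not meet. Thus $\nu$ is constant on an open set,
and $M\nu\equiv0$ by analyticity. The case $M\equiv0$ is trivial.
\end{proof}

We also need a standard consequence of Sard's theorem.

\begin{lemma}
\label{lem:sard}
Let $S$ be the common zero set of a family of analytic functions on an open set
$O\subset\R^m$, and let $B:O\to\R^2$ be analytic. There is a null set
$\mathcal N\subset\R^2$ such that through every point of
$S\setminus B^{-1}(\mathcal N)$ there passes an analytic local section of $B$
with values in $S$.
\end{lemma}

\begin{proof}
We show by induction on the dimension of the ambient analytic manifold that $S$
is a countable union of analytic submanifolds. It suffices to work in a
connected chart. If all the functions vanish identically there, we are done.
Otherwise one of them, $g$, does not, and each zero of $g$ lies on one of the
countably many hypersurfaces
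$\{\partial^\alpha g=0,\ d(\partial^\alpha g)\ne0\}$, to which the induction
hypothesis applies. Now take for $\mathcal N$ the set of all critical values of
the restrictions of $B$ to these submanifolds of $S$.
\end{proof}

% ------------------------------------------------

\section{Main results}
\label{sec:main}

Put $N=k+n$. We write the integrands as
$$
f_i(t,y,v)=\Phi_i(t,\zeta),\qquad \zeta=(v,w),\quad w=y+tv,
$$
and $D$ denotes differentiation with respect to $\zeta$. Our standing
hypotheses are:
\begin{enumerate}
\item $\Phi_1,\ldots,\Phi_N$ are analytic on $J\times U$, where
$J\supset[a,b]$ is an open interval and $U\subset\R^2$ is open and convex;
\item $H$ is analytic on an open convex set $W\subset\R^N$; its gradient is
denoted by $H'$.
\end{enumerate}
Integrands defined for all $(y,v)$, as in \cite{DT}, correspond to $U=\R^2$.

The \emph{hodograph} of a function $x$ is the plane curve
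$\zeta_x(t)=(x'(t),(tx)'(t))$. We call $x\in C^2[a,b]$ \emph{admissible} if its
hodograph lies in $U$. The hodograph lies on a line $\alpha v+\beta w=\gamma$
exactly when
$$
(\alpha+\beta t)\,x(t)=\gamma t+\delta
$$
for some $\delta$. We then call $x$ \emph{fractional linear}; its graph is part
of a line or of a hyperbola.

Let $\zeta_x(s,t)$ be the mean value of $\zeta_x$ between $s$ and $t$, with
$\zeta_x(t,t)=\zeta_x(t)$. Put $d_t=(1,t)$ and $e=(0,1)$. If $v$ is the slope of
the chord of $x$ between $s$ and $t$, then
\begin{equation}
\label{eq:mean}
\zeta_x(s,t)=\frac{x(t)d_t-x(s)d_s}{t-s}=(v,\,x(t)+sv)=(v,\,x(s)+tv).
\end{equation}
Thus, on a gap $(s,t)$, the delta and the nabla integrands are evaluated at the
same point $\zeta_x(s,t)$, which belongs to $U$ by convexity.

Let $\F^{\T}(x)\in\R^N$ be the vector of the integrals in \eqref{eq:L}, and let
$\F(x)=\F^{[a,b]}(x)$. Write $\tau_i=s$ for $i\le k$ and $\tau_i=t$ for $i>k$.
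By Lemma~\ref{lem:int} and \eqref{eq:mean},
\begin{equation}
\label{eq:FT}
\F^{\T}(x)=\F(x)+\sum_{\text{gaps }(s,t)}E(s,t),
\end{equation}
where the vector $E$ has the components
$$
E_i(s,t)=(t-s)\,\Phi_i(\tau_i,\zeta_x(s,t))
-\int_s^t\Phi_i(\tau,\zeta_x(\tau))\,d\tau .
$$
We use this formula for all $s,t\in[a,b]$. With $\epsilon_i=1$ for $i\le k$ and
$\epsilon_i=-1$ for $i>k$, it gives
\begin{equation}
\label{eq:sym}
E_i(s,t)+E_i(t,s)=\epsilon_i(t-s)
\bigl[\Phi_i(s,\zeta_x(s,t))-\Phi_i(t,\zeta_x(s,t))\bigr].
\end{equation}
For $\lambda\in\R^N$ we set $L_\lambda=\sum_i\lambda_if_i$.

\begin{definition}
An admissible function $x$ with $\F^\T(x)\in W$ is an \emph{extremal on $\T$}
if $\frac{d}{d\varepsilon}\mathcal L^\T(x+\varepsilon\eta)|_{\varepsilon=0}=0$
for all $\eta\in C^1[a,b]$ with $\eta(a)=\eta(b)=0$. A \emph{regular extremal}
is an extremal on $[a,b]$ along which $\partial_v^2L_\lambda$ does not vanish,
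where $\lambda=H'(\F(x))$. It is \emph{scale-free} if it is an extremal on every
time scale $\T$ for which $\F^\T(x)\in W$.
\end{definition}

Let $\mathcal O$ be the set of all $(\lambda,\zeta_0)\in\R^N\times U$ for which
the classical Euler--Lagrange equation of $L_\lambda$ has an admissible solution
$x$ with $\zeta_x(a)=\zeta_0$ and $\partial_v^2L_\lambda\neq0$ along $x$. By the
theory of analytic differential equations, $\mathcal O$ is open, and $x$ is
unique and analytic in $(t,\lambda,\zeta_0)$. Every regular extremal is such a
solution, and is therefore analytic.

% ------------------------------------------------

\subsection{A criterion for one extremal}

Given an analytic admissible function $x$ and $\lambda\in\R^N$, define
$$
\pi(s,t)=\sum_{i=1}^N\lambda_i\,D\Phi_i(\tau_i,\zeta_x(s,t)),
\qquad p(t)=\pi(t,t)\cdot d_t .
$$
Then $p$ is the momentum $\partial_vL_\lambda$ along $x$, and the
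Euler--Lagrange equation of $L_\lambda$ reads
\begin{equation}
\label{eq:EL}
p'(t)=\pi(t,t)\cdot e .
\end{equation}
If \eqref{eq:EL} holds, then by \eqref{eq:mean} and an integration by parts the
variation of $\lambda\cdot E(s,t)$ in a direction $\eta\in C^1[a,b]$ is
\begin{equation}
\label{eq:var}
\eta(t)\bigl[\pi(s,t)\cdot d_t-p(t)\bigr]
-\eta(s)\bigl[\pi(s,t)\cdot d_s-p(s)\bigr].
\end{equation}

We attach two subspaces of $\R^N$ to $x$. The first, $\E_x$, is the span of all
the vectors $E(s,t)$. The second, $\M_x$, consists of all $\lambda$ such that
\begin{equation}
\label{eq:gap}
\pi(s,t)\cdot d_s=p(s),\qquad \pi(s,t)\cdot d_t=p(t)
\end{equation}
for all $s,t\in[a,b]$. In the language of \cite{MW}, \eqref{eq:gap} says that
the discrete and the continuous momenta agree. It holds whenever $\pi$ is
constant. It also implies \eqref{eq:EL}, because it gives
$p(t)-p(s)=(t-s)\,\pi(s,t)\cdot e$.

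\begin{theorem}[Criterion for independence of the time scale]
\label{thm:crit}
A regular extremal $x$ is scale-free if and only if
\begin{equation}
\label{eq:crit}
H'(u)\in\M_x\quad\text{for all }u\in(\F(x)+\E_x)\cap W .
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:crit}, and let $\F^\T(x)\in W$. By \eqref{eq:FT}, the vector
$\lambda=H'(\F^\T(x))$ belongs to $\M_x$. The variation of $\mathcal L^\T$ at
$x$ is that of $\lambda\cdot\F^\T$. We may differentiate \eqref{eq:FT} term by
term, since the terms and their variations are uniformly $O(t-s)$. The variation
of $\lambda\cdot\F$ vanishes by \eqref{eq:EL}, and that of each
$\lambda\cdot E(s,t)$ vanishes by \eqref{eq:var} and \eqref{eq:gap}.

Conversely, let $x$ be scale-free. Fix $[s,t]\subset(a,b)$ so short that
$\F(x)+E(s,t)\in W$. The map $E$ is analytic and vanishes on the diagonal.
Hence its first partial derivatives, taken over any nonempty open set of pairs,
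span $\E_x$. With $m=\dim\E_x$, we can therefore choose, one after another,
arbitrarily short intervals $[s_j,t_j]\subset(a,b)$, $1\le j\le m$, disjoint from
each other and from $[s,t]$, such that the differential of
$$
(s_1,t_1,\ldots,s_m,t_m)\longmapsto u=\F(x)+E(s,t)+\sum_{j=1}^mE(s_j,t_j)
$$
has image $\E_x$. As these intervals move slightly, $u$ covers a nonempty
relatively open subset of $(\F(x)+\E_x)\cap W$.

Let $\T$ have the gaps $(s,t)$ and $(s_j,t_j)$, and put $\lambda=H'(u)$.
Variations supported in an interval contained in $\T$ give \eqref{eq:EL} on that
interval, hence on $[a,b]$ by analyticity. The variation of $\mathcal L^\T$ is
then the sum of the expressions \eqref{eq:var} over the gaps. The values of
$\eta$ at the ends of the gaps are arbitrary, so \eqref{eq:gap} holds for
$\lambda=H'(u)$ and the fixed pair $(s,t)$. By analyticity in $u$, it holds for
all $u$ in the convex set $(\F(x)+\E_x)\cap W$. By analyticity in $(s,t)$, it
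then holds for all pairs.
\end{proof}

% ------------------------------------------------

\subsection{Developable integrands}

\begin{definition}
The integrands \emph{split} if $\Phi_i(t,\zeta)=\Lambda_i(\zeta)+\phi_i(t)$ for
all $i$. They are \emph{developable} if they split and
\begin{equation}
\label{eq:MA}
\det D^2\Bigl(\sum_{i=1}^N\lambda_i\Lambda_i\Bigr)\equiv0
\quad\text{for all }\lambda\in\R^N .
\end{equation}
\end{definition}

Condition \eqref{eq:MA} means that the graphs of the $\Lambda_i$ are developable
and that their rulings project to the same lines. Indeed, for symmetric
$2\times2$ matrices with $M\ne0$,
\begin{equation}
\label{eq:ker}
\det(M+\varepsilon\widetilde M)=0\ \text{ for all }\varepsilon
\quad\Longrightarrow\quad \ker M\subset\ker\widetilde M,
\end{equation}
as one sees in a basis in which $M$ is diagonal.

By a \emph{two-parameter family} we mean admissible functions $x_z$, with $z$ in
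a connected open set $Z\subset\R^2$, such that $x_z(t)$ is analytic in $(t,z)$
and $\partial_{z_1}x_z$, $\partial_{z_2}x_z$ are linearly independent functions
of $t$. We write $\zeta_z$ for $\zeta_{x_z}$. Up to sign,
$\det\partial_z\zeta_z(t)$ is the Wronskian of these two analytic functions, so
it does not vanish identically. Consequently, the maps
\begin{equation}
\label{eq:charts}
(t,z)\mapsto(t,\zeta_z(t))\quad\text{and}\quad
(s,t,z)\mapsto(s,t,\zeta_z(s,t))
\end{equation}
are local diffeomorphisms on nonempty open sets.

\begin{lemma}
\label{lem:key}
Let $(x_z)$ be a two-parameter family, and let $\lambda\in\M_{x_z}$ for all $z$.
Then $\sum_i\epsilon_i\lambda_i\,\partial_tD\Phi_i\equiv0$. If the integrands
split, then also $\det D^2\Lambda\equiv0$, where
$\Lambda=\sum_i\lambda_i\Lambda_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:var} with $\eta=\partial_{z_j}x_z$, the quantity
$\lambda\cdot E(s,t)$ does not depend on $z$. By \eqref{eq:sym} and
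\eqref{eq:charts}, the function
$\sum_i\epsilon_i\lambda_i[\Phi_i(s,\zeta)-\Phi_i(t,\zeta)]$ is independent of
$\zeta$ on an open set. The first assertion follows by analyticity.

Now let the integrands split. Write $\zeta=(v,w)=\zeta_z(s,t)$ and
$M=D^2\Lambda(\zeta)$. The last two expressions in \eqref{eq:mean} give
$$
\partial_s\zeta=(\partial_sv)\,d_s+ve,\qquad
\partial_t\zeta=(\partial_tv)\,d_t+ve .
$$
Hence $\det(d_s,\partial_s\zeta)=\det(d_t,\partial_t\zeta)=v$, and
$$
M(d_s,d_t)\,M(\partial_s\zeta,\partial_t\zeta)
-M(d_s,\partial_t\zeta)\,M(\partial_s\zeta,d_t)=v^2\det M .
$$
Differentiating $D\Lambda(\zeta)\cdot d_s=p(s)$ with respect to $t$ shows that
$M(d_s,\partial_t\zeta)=0$. Next, $\partial_s\partial_t[(t-s)\zeta]=0$ by
\eqref{eq:mean}, and therefore
$$
\partial_s\partial_t\bigl[(t-s)\Lambda(\zeta)\bigr]
=(t-s)\,M(\partial_s\zeta,\partial_t\zeta).
$$
The left-hand side differs from $\partial_s\partial_t(\lambda\cdot E)$ only by a
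function of $(s,t)$, which comes from the $\phi_i$. So
$M(\partial_s\zeta,\partial_t\zeta)=\chi(s,t)$ does not depend on $z$. We have
obtained
\begin{equation}
\label{eq:sep}
v^2\det M(\zeta)=\chi(s,t)\,M(\zeta)(d_s,d_t)
\end{equation}
on an open set of independent variables $(s,t,\zeta)$.

Suppose that $\det M\not\equiv0$, and pass to a box on which
$\theta:=v^2\det M\ne0$. A bilinear form is determined by its values on the pairs
$(d_s,d_t)$, for $(s,t)$ in an open set. Hence \eqref{eq:sep} shows that
$M=\theta M_0$ with a constant invertible matrix $M_0$. Taking determinants
gives $\theta=v^2\theta^2\det M_0$. Thus $M=v^{-2}M_1$, with $M_1$ constant and
invertible. But the symmetry of third derivatives gives
$\partial_v(Me)=\partial_w(Md_0)=0$, so $M_1e=0$. This is a contradiction.
\end{proof}

\begin{theorem}[Dichotomy for general compositions]
\label{thm:dich}
Let hypotheses 1 and 2 hold.
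\begin{enumerate}
\item[(i)] If the integrands are developable, then every regular extremal is
scale-free and fractional linear.
\item[(ii)] If they are not, then for almost every $c\in\R^N$ the following
holds. When $H(u)$ is replaced by $H(u)+c\cdot u$, the boundary values
$(x(a),x(b))$ of the scale-free regular extremals form a null set in $\R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x$ be a regular extremal, $\lambda=H'(\F(x))$,
$\Lambda=\sum\lambda_i\Lambda_i$ and $M=D^2\Lambda(\zeta_x(t))$. Regularity
means that $M(d_t,d_t)\ne0$, and \eqref{eq:EL} becomes
\begin{equation}
\label{eq:ELsplit}
M(\zeta_x'(t),d_t)=0 .
\end{equation}
As $M$ has rank one, it follows that $M\zeta_x'=0$. By Lemma~\ref{lem:dev} the
hodograph is a segment or a point. So $x$ is fractional linear, and all the means
$\zeta_x(s,t)$ lie on the hodograph. By \eqref{eq:ker}, we have
$D^2\Lambda_i\,\zeta_x'=0$ for every $i$, so each $D\Lambda_i$ is constant on
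the hodograph. Thus $\pi$ is constant for every multiplier. Hence $\M_x=\R^N$,
and Theorem~\ref{thm:crit} applies.

(ii) Let $S$ be the set of those $(\lambda,\zeta_0)\in\mathcal O$ whose solution
$x$ satisfies $\lambda\in\M_x$. By \eqref{eq:gap}, it is the common zero set of
a family of analytic functions. If $S$ is not null, it contains a component of
$\mathcal O$, and hence a product of two open balls. For each $\lambda$ in the
first ball, the solutions with $\zeta_0$ in the second ball form a two-parameter
family. The first assertion of Lemma~\ref{lem:key}, valid for an open set of
$\lambda$, gives $\partial_tD\Phi_i\equiv0$ for all $i$, so the integrands split.
The second gives the identity in \eqref{eq:MA} for an open set of $\lambda$,
hence for all $\lambda$. This contradicts the assumption, so $S$ is null.

Let $x$ be a scale-free regular extremal for $H(u)+c\cdot u$. By
Theorem~\ref{thm:crit}, the pair $(H'(\F(x))+c,\,\zeta_x(a))$ lies in $S$.
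So $(c,x(a),x(b))$ is the image of a point of $S$ under the map
$$
(\lambda,\zeta_0)\longmapsto\bigl(\lambda-H'(\F(x)),\,x(a),\,x(b)\bigr).
$$
This is an analytic map from an open subset of $\R^{N+2}$ to $\R^{N+2}$, so it
takes null sets to null sets. Fubini's theorem completes the proof.
\end{proof}

\begin{remark}
For a single integral, that is, for $N=1$ and $H(u)=u$, a perturbation with
$c\ne-1$ does not change the extremals. The dichotomy therefore holds for the
basic problem of \cite{Bohner} without any perturbation.
\end{remark}

% ------------------------------------------------

\subsection{Quotient functionals}

We now take $N=2$ and $H(u)=u_1/u_2$ on $W=\{u_2>0\}$. A negative denominator is
covered by changing the signs of both integrands. The case $k=n=1$ is the
quotient problem of \cite{DT}, but each integral may be of either type.

For a quotient, the two integrals may themselves be independent of the time
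scale, while the multiplier changes from one extremal to another.
Lemma~\ref{lem:key} does not cover this situation. It leads instead to equality
in Jensen's inequality for a function that need not be convex.

\begin{lemma}
\label{lem:jensen}
Let $(x_z)$ be a two-parameter family, and let $\Lambda$ be analytic on $U$ and
not affine. Suppose that
\begin{equation}
\label{eq:jensen}
\Lambda(\zeta_z(s,t))=\frac1{t-s}\int_s^t\Lambda(\zeta_z(\tau))\,d\tau
\quad\text{for all }s\neq t\text{ and all }z .
\end{equation}
Then each hodograph $\zeta_z$ lies on a line, and $\Lambda$ is affine on this
hodograph.
\end{lemma}

\begin{proof}
Put $M=D^2\Lambda$. The right-hand side of \eqref{eq:jensen} minus the left-hand
side is $\frac1{24}(t-s)^2M(\zeta_z',\zeta_z')+O(|t-s|^3)$. Hence
$M(\zeta_z',\zeta_z')=0$, and it suffices to prove that the hodographs are
straight.

We work near a point at which the first map in \eqref{eq:charts} is a local
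diffeomorphism. We choose it so that, near the corresponding point
$\zeta_0=(v_0,w_0)$, we have $v\ne0$ and $M$ has constant nonzero rank. There
\begin{equation}
\label{eq:tangent}
\zeta_z'=x_z''\,d_t+2x_z'\,e\neq0 .
\end{equation}
The isotropic directions of $M$ form either one analytic line field or two
distinct ones. By continuity the hodographs are tangent to one of these fields,
say $\mathcal D$.

Suppose that some integral curve of $\mathcal D$ is not straight. After moving
the base point, we may assume that the integral curve through $\zeta_0$ is a
graph $w=g(v)$ with $g''(v_0)\ne0$. On a hodograph that follows this curve, $t$
is a function of $v$, and \eqref{eq:tangent} gives
$$
2v\frac{dt}{dv}+t=g'(v).
$$
The solutions are $t=T(v)+C|v|^{-1/2}$, where $T$ belongs to the base point.
Since $(t,\zeta)$ are local coordinates on the family, every small $C$ is
realized by one of its members, on a fixed neighbourhood of $v_0$. Put
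$\omega_0=T'\neq0$, $\omega_1=(|v|^{-1/2})'$ and $\kappa=\omega_1/\omega_0$.
From $2v\omega_0'+3\omega_0=g''$ and $2v\omega_1'+3\omega_1=0$ we get
$$
\kappa'=-\frac{\omega_1g''}{2v\omega_0^2}\ne0\quad\text{at }v_0 .
$$

Let $\Gamma(v)=(v,g(v),\Lambda(v,g(v)))$, and let $I$ be a short interval around
$v_0$. Denote by $\langle\cdot\rangle$ and $\operatorname{Cov}$ the mean and the
covariance for the probability measure on $I$ proportional to $\omega_0\,dv$.
Since $dt=(1+C\kappa)\omega_0\,dv$, identity \eqref{eq:jensen} says that the point
$$
\frac{\langle(1+C\kappa)\Gamma\rangle}{\langle1+C\kappa\rangle}
=\langle\Gamma\rangle
+\frac{C}{1+C\langle\kappa\rangle}\operatorname{Cov}(\Gamma,\kappa)
$$
lies on the graph of $\Lambda$ for all small $C$. So the graph contains a segment
through $\langle\Gamma\rangle$ with direction $\operatorname{Cov}(\Gamma,\kappa)$.
All derivatives of $\Lambda$ of order at least two along the projection of this
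segment vanish. As $I$ shrinks to $v_0$,
$$
\langle\Gamma\rangle\to\Gamma(v_0),\qquad
\frac{\operatorname{Cov}(\Gamma,\kappa)}{\operatorname{Cov}(v,v)}
\to\kappa'(v_0)\Gamma'(v_0).
$$
Hence all derivatives of $\Lambda$ of order at least two vanish at $\zeta_0$ in
the direction $(1,g'(v_0))$. By analyticity, $\Lambda$ is affine on the tangent
line of the curve $w=g(v)$ at $\zeta_0$. This line is then isotropic for $M$, so
near $\zeta_0$ it is an integral curve of $\mathcal D$. By uniqueness it
coincides with $w=g(v)$, contrary to $g''(v_0)\ne0$.

Thus $\det(\zeta_z',\zeta_z'')=0$ on an open set of $(t,z)$, and so identically.
An analytic plane curve with this property lies on a line.
\end{proof}

\begin{theorem}[Classification for quotients]
\label{thm:quot}
Let $f_1,f_2$ satisfy hypothesis 1. There is a null set $\mathcal N\subset\R^2$
with the following property. A regular extremal $x$ of the quotient, with
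$(x(a),x(b))\notin\mathcal N$ and with value $Q=\F_1(x)/\F_2(x)$, is scale-free
if and only if at least one of the following conditions holds.
\begin{enumerate}
\item[(a)] The integrands are developable.
\item[(b)] The functions $\Phi_i=\Lambda_i(\zeta)$ do not depend on $t$. There
are nonconstant affine functions $A(r,\cdot)$ on $\R^2$, depending analytically
on $r$ near $Q$, such that
\begin{equation}
\label{eq:ruled}
\Lambda_1=r\,\partial_rA,\quad \Lambda_2=\partial_rA
\quad\text{on }\ \ell_r:=\{\zeta\in U:A(r,\zeta)=0\},
\end{equation}
and the hodograph of $x$ lies in $\ell_Q$.
\end{enumerate}
In both cases $x$ is fractional linear. Each condition is sufficient for all
boundary values.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Case (a) is Theorem~\ref{thm:dich}(i). In case (b), both
$\Lambda_i$ are affine on $\ell_Q$, so $\E_x=\{0\}$. Since $\F_2(x)>0$, the
function $\Lambda_2=\partial_rA$ has at most one zero on $\ell_Q$. Near any other
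point of $\ell_Q$, the equation $A(q(\zeta),\zeta)=0$ defines a function $q$, and
$$
(\partial_rA)\,Dq=-DA,\qquad \Lambda_1-Q\Lambda_2=(q-Q)\,\partial_rA .
$$
So the gradient of $\Lambda_1-Q\Lambda_2$ on $\ell_Q$ is the constant vector
$-DA(Q,\cdot)$. Hence $(1,-Q)\in\M_x$, and Theorem~\ref{thm:crit} applies.

\emph{Necessity.} We divide the argument into four steps.

\emph{Step 1: passage to a family.} The vector $H'(u)$ is a nonzero multiple of
$(1,-u_1/u_2)$. Let $x$ be scale-free. By Theorem~\ref{thm:crit}, either
$\M_x=\R^2$, or $u_1/u_2$ is constant on $(\F(x)+\E_x)\cap W$. In the second case
\begin{equation}
\label{eq:S2}
\F_1=Q\F_2,\qquad E_1\equiv QE_2,\qquad (1,-Q)\in\M_x .
\end{equation}
Consider the open set of all $(Q,\zeta_0)$ such that
$((1,-Q),\zeta_0)\in\mathcal O$ and $\F_2>0$. In this set, each of the two
alternatives defines the common zero set of a family of analytic functions. Apply
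Lemma~\ref{lem:sard} to both, with $B=(x(a),x(b))$. Outside a null set
$\mathcal N$ of boundary values, $x$ belongs to a two-parameter family with
$(x_z(a),x_z(b))=z$, all of whose members satisfy the same alternative.

If $\M_{x_z}=\R^2$ for all $z$, then Lemma~\ref{lem:key} applies to every
$\lambda$ and gives (a). So we assume \eqref{eq:S2}, with an analytic function
$Q(z)$.

\emph{Step 2: the integrals do not depend on $\T$.} By \eqref{eq:var}, we have
$\partial_zE_1-Q\,\partial_zE_2=0$. By \eqref{eq:EL}, we have
$\partial_z\F_1-Q\,\partial_z\F_2=(-p_z(a),p_z(b))$, where $p_z$ is the momentum
of $x_z$ for $\lambda=(1,-Q(z))$. Differentiation of \eqref{eq:S2} therefore
yields
$$
E_2\,\partial_zQ=0,\qquad \F_2\,\partial_zQ=(-p_z(a),p_z(b)).
$$
If $Q(z)$ were constant, then $\partial_vL_\lambda(a,z_1,x_z'(a))=0$ for all $z$,
with $\lambda$ fixed. Regularity would give $\partial_{z_2}x_z'(a)=0$. Then $x_z$
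would be locally independent of $z_2$, contrary to $x_z(b)=z_2$. So
$\partial_zQ\not\equiv0$, and by analyticity $E_1\equiv E_2\equiv0$ for all $z$.

By \eqref{eq:sym} and \eqref{eq:charts}, the functions $\Phi_i=\Lambda_i$ do not
depend on $t$. Both satisfy \eqref{eq:jensen}. By regularity one of them, say
$\Lambda_j$, is not affine. Lemma~\ref{lem:jensen} shows that the hodographs are
straight and that both $\Lambda_i$ are affine on them. The point
$\xi=\zeta_z(a,b)$ lies on the hodograph of $x_z$. By \eqref{eq:mean} it is an
invertible linear function of $z$, and we use it as the parameter of the family.
From $E(a,b)=0$ we get
$$
\F_i(x_z)=(b-a)\Lambda_i(\xi),\qquad Q(z)=q(\xi),
\quad\text{where } q=\Lambda_1/\Lambda_2 .
$$

Consider the analytic functions
$$
D^2\Lambda_i,\quad \det D^2\Lambda_i\quad(i=1,2),\qquad
\det D^2(\Lambda_1+\Lambda_2),\qquad \Lambda_2D\Lambda_1-\Lambda_1D\Lambda_2 .
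$$
Discard those that vanish identically; the last one is not among them. Add to
$\mathcal N$ the line $z_1=z_2$ and all $z$ for which $\xi$ is a zero of one of
the remaining functions. This is a null set that depends only on the integrands
and on $[a,b]$. Shrinking $Z$ around the boundary values of $x$, we may assume
that the remaining functions have no zeros in the range of $\xi$, and that
$x_z'(t_1)\neq0$ for some fixed $t_1$ and all $z$.

\emph{Step 3: the level curves of $q$.} Let $\nu(\xi)=\zeta_z'(t_1)$, which is
nonzero by \eqref{eq:tangent}. Let $K_\xi$ be the intersection of $U$ with the
line through $\xi$ in the direction $\nu(\xi)$. It contains the hodograph, and
both $\Lambda_i$ are affine on it by analyticity. Along the hodograph, the matrix
$M=D^2\Lambda_1-q(\xi)D^2\Lambda_2$ satisfies $M(\zeta_z',\zeta_z')=0$ and
\eqref{eq:ELsplit}. For $t$ near $t_1$ the vectors $\zeta_z'$ and $d_t$ are
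independent, so $M\zeta_z'=0$. By analyticity,
\begin{equation}
\label{eq:torsal}
D\Lambda_1-q(\xi)D\Lambda_2\ \text{ is constant on }K_\xi .
\end{equation}

Let $\xi'\in K_\xi$ be close to $\xi$. The vectors $\nu(\xi)$ and $\nu(\xi')$ are
close to each other, and both are isotropic for $D^2\Lambda_j(\xi')$. As
$D^2\Lambda_j$ has constant nonzero rank near $\xi$, they are parallel. Thus
$K_{\xi'}=K_\xi$.

Suppose that $q(\xi')\ne q(\xi)$ for some such pair. Then \eqref{eq:torsal} shows
that both $D\Lambda_i$ are constant on $K_\xi$. The three determinants listed in
Step 2 vanish at $\xi$, so they vanish identically. The determinant in
\eqref{eq:MA} is a binary quadratic form in $\lambda$, and (a) follows. In the
remaining case, $\Lambda_1=q(\xi)\Lambda_2$ on $K_\xi$ for every $\xi$.

\emph{Step 4: construction of $A$.} Since $Dq\neq0$, there is an analytic curve
$\xi(r)$ with $q(\xi(r))=r$ and $\xi(Q)=\zeta_x(a,b)$. Near $\xi(Q)$, the level
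curve $q=r$ is $K_{\xi(r)}$. By \eqref{eq:torsal}, the vector
$\Lambda_2Dq=D\Lambda_1-rD\Lambda_2$ has a constant value $P(r)\ne0$ on it. Set
$$
A(r,\zeta)=P(r)\cdot(\xi(r)-\zeta).
$$
Then $\ell_r=K_{\xi(r)}$, and $A(q(\zeta),\zeta)=0$ near $\xi(Q)$.
Differentiation gives $(\partial_rA)\,Dq=P(q)=\Lambda_2Dq$. So \eqref{eq:ruled}
holds near $\xi(Q)$. It holds on all of $\ell_r$, because both sides are affine
there. This proves (b).
\end{proof}

For integrands defined for all $(y,v)$, the two theorems become explicit.

\begin{corollary}
\label{cor:global}
Let the integrands be analytic on $J\times\R^2$. For any $N$, they are
developable if and only if
\begin{equation}
\label{eq:cyl}
f_i(t,y,v)=g_i\bigl((\alpha+\beta t)v+\beta y\bigr)
+\alpha_iv+\beta_i(y+tv)+\phi_i(t),\qquad 1\le i\le N,
\end{equation}
with analytic $g_i,\phi_i$, constants $\alpha_i,\beta_i$, and one pair
$(\alpha,\beta)\ne(0,0)$ common to all $i$. For a quotient, either the integrands
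have this form and every regular extremal is scale-free, or the boundary values
of the scale-free regular extremals form a null set.
\end{corollary}

\begin{proof}
Integrands of the form \eqref{eq:cyl} are clearly developable. Conversely, for
developable integrands, Lemma~\ref{lem:dev} and \eqref{eq:ker} give a constant
vector $\nu\ne0$ with $D^2\Lambda_i\,\nu\equiv0$ for all $i$. Then
$D\Lambda_i\cdot\nu$ is constant, which is \eqref{eq:cyl} with
$(\alpha,\beta)\perp\nu$.

It remains to show that (b) implies (a) when $U=\R^2$. If $r\ne Q$, then at a
common point of $\ell_r$ and $\ell_Q$ we have $r\Lambda_2=\Lambda_1=Q\Lambda_2$,
so $\Lambda_2=0$. We saw that $\Lambda_2$ has at most one zero on $\ell_Q$. The
direction of $\ell_r$ is analytic in $r$. Hence, for $r$ close to $Q$, the lines
$\ell_r$ are either all parallel or all pass through one point $\zeta_0$. They
cover an open set, as the proof of sufficiency showed.

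If they pass through $\zeta_0$, then each $\Lambda_i$ agrees on them with its
Taylor polynomial of degree one at $\zeta_0$. So both $\Lambda_i$ are affine,
contrary to the regularity of $x$. If they are parallel to $\nu$, then
$DA\cdot\nu=0$ for all $r$, and $\partial_rA$ is constant on each $\ell_r$. By
\eqref{eq:ruled} and analyticity, $D\Lambda_i\cdot\nu\equiv0$ for $i=1,2$. This
gives (a).
\end{proof}

In \eqref{eq:cyl}, the argument of $g_i$ is the delta or nabla derivative of
$(\alpha+\beta t)x$. The integrals of the other terms depend on $x$ only through
its boundary values. So, apart from these terms and the substitution
$x\mapsto(\alpha+\beta t)x$, the integrands depend on the derivative alone, as in
\cite[Example~4.2]{DT}.

% ------------------------------------------------

\subsection{Exceptional outer functions}

The perturbation in Theorem~\ref{thm:dich}(ii) cannot be omitted in general.
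The reason is that a composition functional can read the boundary values, and so
can assign a different Lagrangian to each extremal.

\begin{theorem}[Realization of polynomial families]
\label{thm:flex}
Let $Z\subset\R^2$ be open and convex. Let $x_z$, $z\in Z$, be polynomials of
degree at most $m+1$, with coefficients analytic in $z$, such that
$(x_z(a),x_z(b))=z$ and $x_z'$ has no zero on $[a,b]$. There are polynomial delta
integrands, depending only on $m$, and an analytic function $H$, for which every
$x_z$ is a scale-free regular extremal. Moreover, on every time scale $x_z$ is a
global minimizer for its boundary values.
\end{theorem}

\begin{proof}
Define the polynomial
$$
R_z(t,y,v)=v^{m+1}-\sum_{j=0}^m\frac{x_z^{(j+1)}(t)}{(j+1)!}
\,(y-x_z(t))^j\,v^{m-j}.
$$
If $y=x_z^\sigma(t)$ and $v=x_z^\Delta(t)$, then $y-x_z(t)=(\sigma(t)-t)v$, and
Taylor's formula gives $R_z(t,y,v)=0$. Also,
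$$
\partial_vR_z(t,x_z(t),x_z'(t))=x_z'(t)^m\neq0 .
$$
Take $f_1=v$ and $f_2=y+tv$. Their integrals form the vector $x(b)d_b-x(a)d_a$ on
every time scale, so the boundary values are a linear function $z(u_1,u_2)$ of
these two integrals. The degree of $R_z^2$ is bounded in terms of $m$. Let
$f_3,\ldots,f_N$ be all monomials in $(t,y,v)$ up to that bound, and write
$R_z^2=\sum_{i\ge3}c_i(z)f_i$. On the convex set $W=\{u:z(u_1,u_2)\in Z\}$ put
$$
H(u)=\sum_{i=3}^Nc_i(z(u_1,u_2))\,u_i .
$$
For every $x$ with boundary values $z$, we then have
$$
\mathcal L^\T(x)=\int_a^bR_z(t,x^\sigma,x^\Delta)^2\Delta t\ge0,
$$
with equality for $x=x_z$. Finally,
$\partial_v^2L_\lambda=2(x_z')^{2m}>0$ along $x_z$.
\end{proof}

% ------------------------------------------------

\section{Illustrative examples}
\label{sec:ex}

We first return to the two problems that suggested the question.

\begin{example}
In \cite[Example~4.1]{DT} the integrands are $f_1=tv$ and $f_2=v^2$. They do not
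split. By Corollary~\ref{cor:global}, for almost all boundary values no regular
extremal is scale-free. In \cite[Example~4.2]{DT} they are $f_1=v^2$ and
$f_2=v+v^2$, which have the form \eqref{eq:cyl}.

Replacing $x$ by $(1+t)x$ in the second problem gives a non-autonomous quotient
whose regular extremals are all scale-free. On the other hand, an integrand of
the form \eqref{eq:cyl} satisfies $\partial_tf_i=v\,\partial_yf_i+\phi_i'(t)$. If
it is autonomous, then setting $v=0$ gives $\phi_i'=0$, and so
$\partial_yf_i\equiv0$. Hence an autonomous quotient with globally analytic
integrands, one of which depends on $y$, has scale-free regular extremals only
for a null set of boundary values.
\end{example}

The next two examples show that Corollary~\ref{cor:global} needs $U=\R^2$.

\begin{example}
The function $\Lambda=\sqrt{v^2+w^2}$ solves the homogeneous Monge--Amp\`ere
equation on $U=\{v>0\}$. The corresponding functional is
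$$
\mathcal L^\T(x)=\int_a^b\sqrt{(x^\Delta)^2+(x^\sigma+tx^\Delta)^2}\;\Delta t .
$$
The functions $x(t)=C/(t-r)$, with $C<0$ and $r\notin[a,b]$, have their
hodographs on the rulings $w=rv$. They are regular extremals, and are scale-free
by Theorem~\ref{thm:dich}(i). Here the pole $r$ moves with the boundary values.
\end{example}

\begin{example}
Let $[a,b]=[0,1]$, $U=\{w<0\}$, and
$$
\Lambda_2=\sqrt{v^2-2w},\qquad \Lambda_1=(v-\Lambda_2)\Lambda_2 .
$$
These integrands are not developable, since $\det D^2\Lambda_2=-\Lambda_2^{-4}$.
For $r<0$ put $A(r,\zeta)=rv-w-r^2/2$. On $\ell_r$ we have $v>r/2$ and
$v^2-2w=(v-r)^2$, so \eqref{eq:ruled} holds. The function
$$
x(t)=\frac{C}{t-r}-\frac{r^2}{2},\qquad C<0,\quad r<0,
$$
has its hodograph in $\ell_r$, and the value of the quotient is $r$. The proof of
sufficiency in Theorem~\ref{thm:quot} gives $(1,-r)\in\M_x$, so $x$ is an
extremal. It is regular, because
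$\partial_v^2(f_1-rf_2)=-(t-r)^2/\Lambda_2^2$ along $x$, and hence it is
scale-free. These functions take all boundary values with $x(0)<x(1)<0$. Thus
case (b) cannot be dropped from Theorem~\ref{thm:quot}.
\end{example}

We next show that the null set of boundary values is needed, even for a single
delta integral.

\begin{example}
Let $0<a<b$. For $(s,v)\in\R^2$, let $\vartheta(s,v)$ be the unique $t\in\R$ for
which the chord of $\cosh$ between $s$ and $t$ has slope $v$, the tangent being
used when $t=s$. The slope has positive derivative in $t$ and takes all real
values, so $\vartheta$ is analytic on $\R^2$. Consider the delta integrand
$$
f(s,y,v)=yv-\int_0^v\bigl(\cosh\vartheta(s,u)-\cosh s\bigr)\,du
$$
and the functions $x(t)=\cosh t+C$. At the point $(s,x(t),v)$ given by a chord
of $x$, we have
$$
\pi\cdot d_s=\partial_vf=x(s),\qquad
\pi\cdot d_t=\partial_vf+(t-s)\,\partial_yf=x(t).
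$$
So \eqref{eq:gap} holds with $p=x$. Also, $\partial_v^2f=-2\tanh s\ne0$ along
$x$. We obtain a one-parameter family of scale-free regular extremals that are
not fractional linear. Dividing by the integral of $f_2=1$ turns this into a
quotient problem.
\end{example}

Lastly, the conclusion of Theorem~\ref{thm:quot} does not extend to sums or to
products.

\begin{example}
\label{ex:prod}
Let $x(t)=t^2+Ct+C'$, so that the chord between $s$ and $t$ has slope $v=s+t+C$.
For the sum
$$
\int_a^b\Bigl(\tfrac12(x^\Delta)^2+x^\sigma\Bigr)\Delta t+\int_a^bx^\rho\,\nabla t
$$
we find $\pi\cdot d_s=v-(t-s)=x'(s)$ and $\pi\cdot d_t=v+(t-s)=x'(t)$. So all
these parabolas are scale-free regular extremals. This is the familiar exactness
of the St\"ormer--Verlet scheme for a constant force.

For the product
$$
\left(\int_a^b\exp(x^\Delta-2t)\,\Delta t\right)
\left(\int_a^b\exp(2t-x^\nabla)\,\nabla t\right),
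$$
the two integrands take the values $\exp(t-s\pm C)$ on a gap. Hence $\F(x)$ and
all $E(s,t)$ are multiples of $(\exp C,\exp(-C))$. On the line spanned by this
vector, $H'$ is a multiple of $\lambda=(\exp(-C),\exp C)$, and for this $\lambda$
we have $\pi\equiv0$. The same parabolas are therefore regular extremals of the
product, and they are scale-free by Theorem~\ref{thm:crit}.
\end{example}

% ------------------------------------------------

\end{document}
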